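# Learning with Pairwise Relevance Ordering: A Short Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons between two labels are a cheap substitute for full multi-label annotations. Xie and Huang [2021] showed that a cost-sensitive learner trained on such pairwise relevance orderings (PRO) obeys an estimation error bound and is consistent for the ranking loss. Their proof imports the consistency half from Gao and Zhou [2013]. In this paper, we prove both halves directly from one observation: under a symmetric loss, opposite comparisons cancel. Cancellation removes the ties from the estimator and gives an exact formula for the regret, so consistency reduces to a pointwise inequality between two losses. Only two textbook Rademacher inequalities are quoted. The argument also halves the complexity term, gives a linear regret bound with the optimal constant, and needs no differentiability.

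## 1 Introduction

In multi-label learning, an instance can carry several labels, and a predictor is often judged by whether it ranks the relevant labels above the irrelevant ones. For example, on a photograph of a harbor, *boat* and *water* should come before *desert*.

Full label vectors are expensive to obtain. In the PRO framework [Xie and Huang, 2021], the annotator sees $K$ label pairs and names the more relevant label in each. The main result of that paper, its Theorem 2, has two halves. First, with probability at least $1-\delta$, the estimation error of the cost-sensitive empirical minimizer is at most

$$8K\pi C_\phi\mathcal R_n(\mathcal F)+2K\pi\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Second, if the symmetric surrogate $\phi$ is differentiable and non-increasing with $\phi'(0)<0$, then the ranking regret is at most a concave function $\xi$ of the surrogate regret, with $\xi(0)=0$.

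The original proof of the first half passes through a mixture decomposition, two risk rewritings and a two-sided uniform deviation bound. The second half is delegated to Theorem 10 of Gao and Zhou [2013], which rests on their general theory of multi-label consistency.

We give a shorter route. After opposite comparisons are cancelled, each label pair keeps weight in only one direction, and a single score function agrees with all these directions. Scaling up that score minimizes all terms at once. This identifies the Bayes risk without any calibration theory, and shows that $\xi$ can be linear. For the estimation error, one one-sided deviation bound suffices.

The original statement uses the same symbols for ordinary and calibrated risks, and we prove consistency for both. It also leaves $\mathcal R_n(\mathcal F)$ undefined. Our bound holds for the standard vector-valued complexity. It holds for the single-coordinate complexity used in the original supplement when the queried pairs are fixed, and we show that this reading is false when they vary. The proof is complete by the end of Section 5.

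## 2 Related Works

Symmetric losses have long been used to turn unwanted terms of a risk into constants, for example in positive-unlabeled learning [du Plessis et al., 2014] and in learning from corrupted labels [Charoenphakdee et al., 2019]. Xie and Huang [2021] use them to remove ties. Our Theorem 1 is their rewriting in a shorter form, and our estimation argument uses the same standard tools as theirs.

Consistency of symmetric pairwise surrogates for multi-label ranking is due to Gao and Zhou [2013]. Recent work on inexact supervision still states it qualitatively, with the same derivative conditions [Wang et al., 2025]. Related qualitative results are known for AUC [Charoenphakdee et al., 2019] and for reward modeling [Nishimori et al., 2025].

Three earlier ideas are closest to our consistency proof. Duchi et al. [2010] study ranking through the graph of differences between opposite weights. Dembczyński et al. [2012] show that the regret of the ranking loss depends only on the label marginals. Charoenphakdee et al. [2019] prove a linear excess risk bound for symmetric losses in binary classification, with the same constant as ours. We combine these ideas through the scaling step, which lets all label pairs approach their optima simultaneously. We do not use any of these results as a black box.

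## 3 Preliminaries

This section fixes the notation and states the two facts that we quote.

Let $(x,y)$ be random, with $y\in\{0,1\}^q$, and put $\eta_j(x)=P(y_j=1\mid x)$. A predictor is a measurable map $f:\mathcal X\to\mathbb R^q$. A loss $\psi:\mathbb R\to[0,\infty)$ is *symmetric* if $\psi(t)+\psi(-t)=2\psi(0)$ for all $t$. Such a loss is bounded. Examples are the sigmoid loss $1/(1+e^t)$ and the ranking loss

$$\ell(t)=I(t<0)+\tfrac12I(t=0).$$

For bounded measurable weights $w_{jk}(x)$, define

$$R^w_\psi(f)=\mathbb E\sum_{j\ne k}w_{jk}(x)\,\psi\big(f_j(x)-f_k(x)\big),\qquad \operatorname{Reg}^w_\psi(f)=R^w_\psi(f)-\inf_{f'}R^w_\psi(f'),$$

where the infimum is over all predictors. The *ordinary* risk has weights $o_{jk}=P(y_j>y_k\mid x)$.

For symmetric $\psi$, opposite comparisons cancel:

$$w_{jk}\psi(t)+w_{kj}\psi(-t)=(w_{jk}-w_{kj})\psi(t)+2\psi(0)w_{kj}.\tag{1}$$

Thus the *net weights* $w_{jk}-w_{kj}$ determine the risk up to a constant independent of $f$.

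Let $z_1,\dots,z_n$ be an i.i.d. sample with empirical mean $\widehat{\mathbb E}$, and let $\sigma_i$ be independent uniform signs. For real functions $h_f$ indexed by a class $\mathcal F$ of predictors, write

$$\mathfrak R(h_f)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih_f(z_i).$$

This quantity is subadditive. It is unchanged by negating $h_f$ or by adding a bounded function independent of $f$. As usual, suprema are assumed measurable.

**Deviation** [Mohri et al., 2018, Theorem 3.3]. If all $h_f$ take values in one interval of length $B$, then with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}(\mathbb E-\widehat{\mathbb E})h_f\le2\mathfrak R(h_f)+B\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$

**Contraction** [Shalev-Shwartz and Ben-David, 2014, Lemma 26.9]. If each $\varphi_z:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then

$$\mathfrak R\big(\varphi_z(h_f(z))\big)\le L\,\mathfrak R(h_f).\tag{3}$$

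## 4 Learning with PRO

This section recalls the model of Xie and Huang [2021] and derives the unbiasedness of their estimator from Eq. (1).

### 4.1 The PRO Framework

An example $z$ consists of $x$ and an ordering of each of $K$ distinct label pairs. Write $j\succ k$ for the event that $\{j,k\}$ is queried and $j$ is preferred. A relevant label is always preferred to an irrelevant one. Put

$$\tilde\pi_{jk}=P(j\succ k),\qquad \pi=\max_{j\ne k}1/\tilde\pi_{jk}.$$

Pairs that are never queried are omitted from this maximum and get weight zero in the calibrated risk and the estimator below. For all other pairs, both orders are assumed to have positive probability.

The *calibrated* risk, Eqs. (5) and (6) of Xie and Huang, is

$$\sum_{j\ne k}\mathbb E\big[I(y_j>y_k)\,\psi(f_j-f_k)\,\big|\,j\succ k\big]=R^c_\psi(f),\qquad c_{jk}=\frac{P(y_j>y_k,\ j\succ k\mid x)}{\tilde\pi_{jk}}.$$

Their model makes two assumptions, which we keep apart.

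**(A)** Ties are uninformative: $P(y_j=y_k,\ j\succ k\mid x)=\tilde\pi_{jk}\,P(y_j=y_k\mid x)$.

**(B)** The pairs are chosen independently of $(x,y)$, and ties are broken by a fair coin.

Assumption (A) is the sum of the two equalities assumed in the proof of their Lemma 1. That proof also postulates uniform tie-breaking, and (B) is the sampling procedure of their Section 6.1.

### 4.2 The Cost-Sensitive Estimator

For a surrogate loss $\phi$, the learner chooses $\hat f\in\mathcal F$ minimizing $\widehat{\mathbb E}\tilde{\mathcal L}_f$, where

$$\tilde{\mathcal L}_f(z)=\sum_{j\ne k}\frac{I(j\succ k)}{\tilde\pi_{jk}}\,\phi\big(f_j(x)-f_k(x)\big).\tag{4}$$

Its mean is $\mathbb E\tilde{\mathcal L}_f=R^u_\phi(f)$, with $u_{jk}=P(j\succ k\mid x)/\tilde\pi_{jk}$.

**Theorem 1.** *Under (A), $u$ and $c$ have the same net weights. Hence, for every symmetric $\phi$, including $\ell$, the difference $\mathbb E\tilde{\mathcal L}_f-R^c_\phi(f)$ does not depend on $f$.*

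*Proof.* The event $j\succ k$ implies $y_j\ge y_k$, so (A) gives $u_{jk}=c_{jk}+P(y_j=y_k\mid x)$. The last term is symmetric in $j,k$. Apply Eq. (1). $\square$

This covers both Theorem 1 and Corollary 1 of Xie and Huang. The additive constant appears in their proofs and is suppressed in their statements.

## 5 Theoretical Analysis

In this section, we compute the regret exactly and then prove the main theorem.

List the queried pairs of $z$ lexicographically as $(a_1,b_1),\dots,(a_K,b_K)$, with $a_r<b_r$. These labels are functions of $z$. We measure $\mathcal F$ by the complexity of one queried score:

$$\mathcal R_n(\mathcal F)=\max_{a\in\{a_1,b_1,\dots,a_K,b_K\}}\mathfrak R\big(f_{a(z)}(x)\big).$$

This is at most the standard vector-valued complexity $\mathbb E\sup_f\frac1n\sum_{i,j}\sigma_{ij}f_j(x_i)$. To see it, move the expectation over the signs $\sigma_{ij}$ with $j\ne a(z_i)$ inside the supremum. If the pairs are fixed, $\mathcal R_n(\mathcal F)$ is also at most the single-coordinate complexity $\max_j\mathfrak R(f_j(x))$, by definition.

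Say that a predictor $s$ *orders* $w$ if, almost surely, $w_{jk}>w_{kj}$ implies $s_j>s_k$.

**Lemma 1.** *Suppose that some $s$ orders $w$. Then for every symmetric non-increasing loss $\psi$ and every $f$,*

$$\operatorname{Reg}^w_\psi(f)=\mathbb E\sum_{j\ne k}(w_{jk}-w_{kj})_+\big[\psi(f_j-f_k)-\psi(\infty)\big].\tag{5}$$

*Proof.* Apply Eq. (1) to each pair, oriented at each $x$ so that $w_{jk}\ge w_{kj}$. This shows that the right side of Eq. (5) differs from $R^w_\psi(f)$ by a constant. The right side is nonnegative, and by bounded convergence it tends to $0$ along $f=\lambda s$ as $\lambda\to\infty$. Its infimum is therefore $0$, so it equals the regret. $\square$

**Theorem 2.** *Let $\phi$ be a symmetric loss.*

*(i) Assume (A), and let $\phi$ be $C_\phi$-Lipschitz and bounded by $\Theta$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R^c_\phi(\hat f)-\min_{f\in\mathcal F}R^c_\phi(f)\le4K\pi C_\phi\mathcal R_n(\mathcal F)+2K\pi\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

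*(ii) Let $\phi$ be non-increasing, with $\gamma=\phi(0)-\phi(\infty)>0$. Then every predictor $f$, and in particular $\hat f$, satisfies*

$$\operatorname{Reg}^w_\ell(f)\le\operatorname{Reg}^w_\phi(f)/\gamma.$$

*This holds for the ordinary risk ($w=o$) under every distribution, and for the calibrated risk ($w=c$) under (A) and (B).*

*Proof.* (i) Let $f^*$ minimize $R^c_\phi$ over $\mathcal F$, and put $h_f=\tilde{\mathcal L}_f-\tilde{\mathcal L}_{f^*}$. Then $|h_f|\le K\pi\Theta$ and $\widehat{\mathbb E}h_{\hat f}\le0$. By Theorem 1 and Eq. (2), with probability at least $1-\delta$,

$$R^c_\phi(\hat f)-R^c_\phi(f^*)\le\sup_{f\in\mathcal F}(\mathbb E-\widehat{\mathbb E})h_f\le2\mathfrak R(\tilde{\mathcal L}_f)+2K\pi\Theta\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The loss (4) has one term for each queried pair. Given $z$, the $r$-th term is a $\pi C_\phi$-Lipschitz function of $f_{a_r}(x)-f_{b_r}(x)$. Subadditivity and Eq. (3) give

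$$\mathfrak R(\tilde{\mathcal L}_f)\le\pi C_\phi\sum_{r=1}^K\mathfrak R(f_{a_r}-f_{b_r})\le2K\pi C_\phi\mathcal R_n(\mathcal F).$$

(ii) We have $\ell(\infty)=0$ and

$$\gamma\,\ell(t)\le\phi(t)-\phi(\infty),$$

because the right side is nonnegative everywhere and at least $\gamma$ for $t\le0$. Comparing Eq. (5) for $\ell$ and for $\phi$ proves the claim for any weights that some $s$ orders. It remains to name $s$.

For the ordinary risk, $o_{jk}-o_{kj}=\eta_j-\eta_k$, so take $s=\eta$.

For the calibrated risk, take $s=\eta-\mathbb E\eta$. Let $\rho_{jk}$ be the probability that $\{j,k\}$ is queried. By (B),

$$P(j\succ k\mid x)=\tfrac12\rho_{jk}(1+\eta_j-\eta_k)=\tilde\pi_{jk}+\tfrac12\rho_{jk}(s_j-s_k).\tag{6}$$

Thus, for a pair with $\rho_{jk}>0$, $s_j\le s_k$ implies $u_{jk}\le1\le u_{kj}$. So $s$ orders $u$, and by Theorem 1 it orders $c$. $\square$

For non-increasing $\phi$, the condition $\phi'(0)<0$ implies $\gamma>0$. We therefore recover the theorem of Xie and Huang, with $4$ in place of $8$ and with $\xi(t)=t/\gamma$.

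For the sigmoid loss, $\xi(t)=2t$. The same holds for the ramp loss $\max(0,\min(1,(1-t)/2))$, which the original differentiability condition excludes. If $\phi$ is continuous at $0$, the constant $1/\gamma$ is optimal: take $f=-\varepsilon s$ in Eq. (5) and let $\varepsilon\downarrow0$.

## 6 Ablation of the Assumptions

This section checks that the conditions in Theorem 2 are needed by the statement itself. Nothing here is used in the proof above. The counterexamples are in the supplementary material.

**Proposition 1.**

*(a) Part (i) can fail if (B) holds but (A) does not.*

*(b) If the pairs vary between examples, part (i) can fail under (A) and (B) when $\mathcal R_n(\mathcal F)$ is replaced by $\max_j\mathfrak R(f_j(x))$, whatever absolute constants are used.*

*(c) If (A) holds but the coin is not fair, part (ii) can fail for the calibrated risk, even for a smooth $\phi$ with $\phi'(0)<0$ and with $t/\gamma$ replaced by any $\xi(t)$ with $\xi(0)=0$.*

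In case (b), Theorem 2 still gives the bound with $q\max_j\mathfrak R(f_j(x))$, since this dominates the vector-valued complexity.

We can also relate the two risks. Suppose that every pair is queried with positive probability and tied with positive probability. Then (A) and (B) give $\tilde\pi_{jk}=\rho_{jk}/2$ and $c=2o$, so part (i) holds for the ordinary risk too. By Eq. (6), however, they also force all labels to be equally frequent. A change of weights removes this restriction of the original model.

**Corollary 1.** *Assume (B) without (A), and let all $\rho_{jk}>0$. Replace $\tilde\pi_{jk}$ in Eq. (4) by $\rho_{jk}=\tilde\pi_{jk}+\tilde\pi_{kj}$. Then both parts of Theorem 2 hold for the ordinary risk.*

*Proof.* By Eq. (6), the mean of the new loss has net weights $\eta_j-\eta_k$, which are those of $o$. Use this in place of Theorem 1, and note that $1/\rho_{jk}\le\pi$. $\square$

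## 7 Conclusion

We have proved the estimation error bound and the consistency of PRO learning from one cancellation identity. It removes ties from the estimator, and it turns the regret into a sum of nonnegative terms that can be compared one by one. The same comparison applies to any bounded pairwise weights that are ordered by a score.

# Supplementary Material

## 1 Proof of Proposition 1(a)

Let $x$ be constant, $q=2$, and $y$ uniform on $\{(1,0),(0,0)\}$. Take the sigmoid loss and $\mathcal F=\{(1,0),(0,1)\}$. Under (B), we have $\tilde\pi_{12}=3/4$, $c_{12}=2/3$ and $c_{21}=0$.

The learner selects $(0,1)$ whenever the sample frequency of $1\succ2$ is below $3/4$. By the central limit theorem, this has probability tending to $1/2$. The estimation error is then $\frac23(\phi(-1)-\phi(1))>0$, while the bound for $\delta=1/4$ tends to $0$. $\square$

## 2 Proof of Proposition 1(b)

Let $q=8n$, and let $\beta\in\{\pm1\}^q$ have $4n$ entries of each sign. Take $x$ uniform on $\{\pm1\}$ and $y_j=(1+\beta_jx)/2$. Query one uniformly random pair and break ties fairly. Then (A) and (B) hold, $K=1$, and $\pi=q(q-1)$.

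Take the sigmoid loss and $\mathcal F=\{x\mapsto\theta x:\theta\in\{\pm1\}^q\}$. The single-coordinate complexity is at most $n^{-1/2}$, so the proposed bound is $O(n^{3/2})$ for fixed $\delta$. On the other hand,

$$R^c_\phi(\theta x)=2\sum_{\beta_j=1,\ \beta_k=-1}\phi(\theta_j-\theta_k),$$

and $\theta=\beta$ minimizes every term. Every sample misses at least $2n$ labels of each sign. An empirical minimizer that sets $\theta_j=1$ on all unseen labels therefore has estimation error at least $8n^2(\phi(0)-\phi(2))$. This exceeds the proposed bound for large $n$. $\square$

## 3 Proof of Proposition 1(c)

Let $q=7$, query all pairs, and take $x$ uniform on $\{\pm1\}$.

**Realizing arbitrary net weights.** Let $p_0$ be a product law on $\{0,1\}^7$ with distinct means in $(0,1)$. Break a tie between $j$ and $k$ in favor of $j$ with probability $t_{jk}=p_0(y_j>y_k\mid y_j\ne y_k)$. Whenever $y$ has marginal law $p_0$, we get $\tilde\pi_{jk}=t_{jk}$. Hence (A) holds, and

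$$c_{jk}-c_{kj}=\mathbb E[U_{jk}\mid x],\qquad U_{jk}=\frac{y_j(1-y_k)}{t_{jk}}-\frac{y_k(1-y_j)}{t_{kj}}.$$

The functions $U_{jk}$ with $j>k$ have mean zero under $p_0$. They are linearly independent, since only $U_{jk}$ contains the monomial $y_jy_k$, and its coefficient $1/t_{kj}-1/t_{jk}$ is nonzero. So for any numbers $(d_{jk})_{j>k}$, some $h$ in their span satisfies $\mathbb E_{p_0}[hU_{jk}]=d_{jk}$ for all $j>k$. For small $\varepsilon>0$, the law $p(y\mid x)=p_0(y)(1+\varepsilon xh(y))$ has marginal $p_0$ and net weights $\varepsilon xd_{jk}$.

Consider a loss $(1-g)/2$ with $g$ odd. By Eq. (1), the predictor $f(x)=xv$ has zero regret exactly when $v\in\mathbb R^7$ maximizes

$$J_g(v)=\sum_{j>k}d_{jk}\,g(v_j-v_k).$$

The ranking loss corresponds to $g=\operatorname{sign}$.

**Choosing the weights.** We use an odd cycle of triangle inequalities, as in the Möbius ladders of Grötschel et al. [1985]. For each of the seven triples

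$$ijk\in\{134,\ 346,\ 246,\ 245,\ 457,\ 357,\ 135\},$$

put $X=g(v_k-v_i)$ and $Y=g(v_k-v_j)+g(v_j-v_i)$. Choose $d$ so that $J_g$ is the sum of the fourteen terms $X$ and $X-Y$. If $g$ is non-decreasing and $|g|\le1$, each term is at most $1$. For $X-Y$, this follows by checking the cases $v_j\le v_i$, $v_j\ge v_k$ and $v_i<v_j<v_k$.

Take $g$ smooth, odd and non-decreasing, with $g'(0)>0$, $g(2)\le1/70$, and $g=1$ on $[3,\infty)$. Put $\phi=(1-g)/2$. A maximizer $v$ of $J_g$ exists by compactness, because $J_g$ is unchanged by translating $v$ and by shortening to $3$ any larger gap between consecutive sorted scores.

Since $J_g(1,2,\dots,7)\ge13.8$, all fourteen terms at $v$ lie in $[0.8,1]$. Thus $X\ge0.8$ and $|Y|\le0.2$ for every triple. The seven quantities $Y$ are the sums of adjacent values of $g(v_b-v_a)$ around the odd cycle

$$ab=13,\ 34,\ 46,\ 24,\ 45,\ 57,\ 35.$$

Each such value is half an alternating sum of the seven $Y$'s, so it is at most $0.7$. Both summands of each $Y$ are therefore smaller than $X$. Monotonicity of $g$ gives $v_i<v_j<v_k$ for every triple.

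Consequently $J_{\operatorname{sign}}(v)=0$, whereas $J_{\operatorname{sign}}(0,\dots,0,1)=2$. So $f(x)=xv$ has zero surrogate regret and positive ranking regret. $\square$
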